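\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Dual IRLS with continuation]{A dual IRLS scheme with continuation and optimal rate for graph $p$-Laplacians and $\ell^p$ regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We combine the dual IRLS step with a continuation in the regularization and a width-reduced descent. For energies of $p$-Laplace type with $M$ terms, the resulting scheme reduces the error by the factor $2^{-L}$ with $O_p(L+M^\gamma L^{1-\gamma})$ weighted least-squares solves, where $\gamma=(p-2)/(3p-2)$. This bound is uniform in the data and improves the known bound $O_p(M^\gamma L)$ for $\ell^p$ regression. For $L$ up to a power of $M$, we prove a matching lower bound for deterministic methods that access the problem only through such solves.
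\end{abstract}
\maketitle

\section{Introduction}
Graph $p$-Laplacians with large exponents serve as regularizers in semi-supervised learning with few labels \cite{FCL22}. Like $\ell^p$ regression, they lead to the constrained minimization of an energy
\[
J(v)=\sum_{\alpha=1}^M w_\alpha\,\phi(|(Bv)_\alpha|)-f\cdot v
\]
with model integrand $\phi(t)=t^p/p$ and $p>2$. The cost of an iterative method for this problem is commonly measured by the number of weighted least-squares problems that it solves.

Building on \cite{DFTW20,BDS23}, Storn \cite{Sto26} introduced the dual iteratively reweighted least-squares (dIRLS) scheme. His main theorem concerns uniformly convex integrands for which $\phi'(t)/t$ is non-decreasing with values in $[c_\phi,C_\phi]\subset(0,\infty)$. It states that $n$ solves reduce the dual energy error by the factor $(1-\kappa)^n$, with $\kappa$ proportional to $c_\phi/C_\phi$. The model integrand has to be cut off outside an interval $[\delta_-,\delta_+]$, which gives $c_\phi/C_\phi=(\delta_-/\delta_+)^{p-2}$. In the graph experiment of \cite{Sto26} this ratio is $10^{-48}$. For a related Ka\v{c}anov scheme, an asymptotic contraction factor independent of the cut-offs is derived in \cite{HS21}.

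For the model integrand there are also bounds in terms of the size of the problem. Throughout, we set
\[
\gamma\coloneqq\frac{p-2}{3p-2}\in(0,1/3).
\]
The homotopy method of \cite{BCLL18} needs about $M^{1/2-1/p}$ solves, up to logarithmic factors. Adil, Kyng, Peng, and Sachdeva \cite[Thm.~1.1]{AKPS24} reduce the error by $2^{-L}$ with $O(pM^\gamma L)$ solves, and \cite{ENV25} attains the exponent $\gamma$ with an IRLS method. Jambulapati, Liu, and Sidford \cite{JLS22} replace $M$ by the number of unknowns at the price of logarithmic factors, see also \cite{MP26}. All these bounds charge the full power of the dimension for every further digit of accuracy.

We show that this is not necessary. Our scheme needs
\begin{equation}\label{eq:intro}
O_p\big(L+M^\gamma L^{1-\gamma}\big)
\end{equation}
solves (Theorem~\ref{thm:main}). For fixed $p$ this improves \cite{AKPS24} by the factor $\min\{L,M\}^\gamma$. The result covers all integrands in Storn's theorem and needs neither $c_\phi>0$ nor $C_\phi<\infty$. In the notation of that theorem, it replaces $\kappa\eqsim c_\phi/C_\phi$ by
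\[
\kappa_n=c_p\min\{1,n/M\}^{1/2-1/p}.
\]
Thus the guaranteed rate improves along the iteration until it depends on $p$ alone. For the model integrand, $M$ can again be replaced by the number of unknowns. Moreover, no deterministic method based on weighted least-squares solves has a better joint dependence on $M$ and $L$ in the range $3\le L\le c_pM^{(p+2)/(4p)}$ (Corollary~\ref{cor:opt}).

The bound \eqref{eq:intro} concerns a modified scheme, not the original dIRLS iteration. We use the lower cut-off of \cite{DFTW20,Sto26} and decrease it geometrically as in \cite{BCLL18}. After each decrease, a dIRLS step measures the error that this has caused. A descent routine then removes the error. This routine adapts to N-functions the iterative refinement and width reduction of \cite{CKMST11,AKPS24}, in the form given in \cite[Sec.~3]{JLS22}. The new point is an amortization over all cut-offs. A component of the solution causes a significant error only while the cut-off is close to its size. Hence the suitably scaled errors sum to $O(pM)$ along the entire iteration, whereas the work for each cut-off is the $\gamma$-th power of the scaled error. Concavity leads to \eqref{eq:intro}.

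Section~\ref{sec:model} fixes the setting, Section~\ref{sec:scheme} contains the scheme and its analysis, and Section~\ref{sec:lower} proves the lower bound. We count exact solves in real arithmetic. Our constant grows like $p^4$ for large $p$, which is worse than in \cite{AKPS24}, and we make no claim about practical performance. From now on, $\lesssim$ hides absolute constants and $s\vee t\coloneqq\max\{s,t\}$.

\section{The (Hyper-)Graph $p$-Laplacian}\label{sec:model}

\subsection{Minimization problem}
We work in the framework of \cite{Sto26}. Let $\cA=\{1,\dots,M\}$, let $B\colon\R^N\to\R^M$ be linear, and let $V_0\neq\{0\}$ be a subspace of $\R^N$ with $\ker(B)\cap V_0=\{0\}$. Let $f,g\in\R^N$ and $w\in(0,\infty)^M$. The integrand is an N-function $\phi(t)=\int_0^t a(s)s\,\mathrm{d}s$ whose coefficient $a\colon(0,\infty)\to(0,\infty)$ satisfies, for some $p>2$,
\begin{equation}\label{eq:growth}
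a(t)\le a(st)\le s^{p-2}a(t)\qquad\text{for all }t>0\text{ and }s\ge1.
\end{equation}
Equivalently, $a$ is locally Lipschitz and $a\le\phi''\le(p-1)a$ almost everywhere. With $\phi_\alpha(t)\coloneqq w_\alpha\phi(|t|)$, we seek the unique minimizer $u_g\in g+V_0$ of
\[
J(v)\coloneqq\sum_{\alpha\in\cA}\phi_\alpha((Bv)_\alpha)-f\cdot v.
\]

\begin{remark}[Integrands]
Condition \eqref{eq:growth} holds for $\phi(t)=t^p/p$, and it follows from the assumptions in \cite{Sto26}. Indeed, the first inequality is the monotonicity assumed there. Uniform convexity gives $(\phi'(s)-\phi'(t))/(s-t)\le C\phi'(s)/s$ for $0\le t<s$ with some $C>1$. Hence $\phi'$ is locally Lipschitz with $\phi''\le Ca$, and we can take $p=C+1$.
\end{remark}

We set $X\coloneqq BV_0$ and $Z\coloneqq Bg+X$. A \emph{solve} is the computation, for given $b\in(0,\infty)^M$ and $y\in\R^M$, of the vector $d\in X$ (and its preimage in $V_0$) with
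\begin{equation}\label{eq:solve}
\sum_{\alpha\in\cA}b_\alpha(d_\alpha-y_\alpha)(Bv)_\alpha=f\cdot v\qquad\text{for all }v\in V_0.
\end{equation}

\subsection{Applications}
For graphs and clique expansions of hypergraphs, $B$ is the incidence matrix, $V_0$ consists of the vectors that vanish at the labeled vertices, and \eqref{eq:solve} is a weighted graph Laplace problem. Linear regression in $\ell^p$ corresponds to $w_\alpha=1$ and $f=0$, where $Z$ is the affine space of residuals. Details are given in \cite[Sec.~2.2]{Sto26}.

\section{Dual IRLS scheme with continuation}\label{sec:scheme}

\subsection{Dual problem}
Let $\phi_\alpha^*$ denote the Fenchel conjugate of $\phi_\alpha$. The dual problem minimizes $J^*(\sigma)\coloneqq\sum_\alpha\phi_\alpha^*(\sigma_\alpha)-\sigma\cdot Bg$ over the non-empty affine space
\[
\Sigma_f\coloneqq\{\sigma\in\R^M\colon\sigma\cdot Bv=f\cdot v\text{ for all }v\in V_0\}.
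\]
Convex duality yields $J(u_g)+f\cdot g=-\min_{\Sigma_f}J^*$, see \cite[Sec.~3.1]{Sto26}. For $v\in g+V_0$, $z=Bv$, and $\sigma\in\Sigma_f$ we therefore have
\begin{align*}
\gap(z,\sigma)&\coloneqq\sum_{\alpha\in\cA}\big(\phi_\alpha(z_\alpha)+\phi^*_\alpha(\sigma_\alpha)-z_\alpha\sigma_\alpha\big)\\
&=\big(J(v)-J(u_g)\big)+\big(J^*(\sigma)-\min\nolimits_{\Sigma_f}J^*\big).
\end{align*}
It is convenient to use $z\in Z$ as the unknown. We fix $\sigma^\circ\in\Sigma_f$ and set
\[
F(z)\coloneqq\sum_{\alpha\in\cA}\phi_\alpha(z_\alpha)-\sigma^\circ\cdot z.
\]
Since $F(Bv)-J(v)$ is constant on $g+V_0$, the minimizer of $F$ on $Z$ is $z^*\coloneqq Bu_g$. The scheme does not depend on the choice of $\sigma^\circ$.

\subsection{Regularization}
Let $\pi\in(0,\infty)^M$ and $D\coloneqq\sum_\alpha\pi_\alpha$. For each level $\mu>0$ we define cut-offs $\delta_\alpha=\delta_\alpha(\mu)>0$ and coefficients $a_{\mu,\alpha}$ by
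\begin{equation}\label{eq:delta}
w_\alpha a(\delta_\alpha)\delta_\alpha^2=\mu\pi_\alpha
\qquad\text{and}\qquad
a_{\mu,\alpha}(t)\coloneqq w_\alpha a(\delta_\alpha\vee|t|).
\end{equation}
Let $\phi_{\mu,\alpha}$ be the function with derivative $a_{\mu,\alpha}(t)t$ that equals $\phi_\alpha$ for $|t|\ge\delta_\alpha$. Integrating the difference of the derivatives from $|t|$ to $\delta_\alpha$ shows
\begin{equation}\label{eq:regerr}
0\le\phi_\alpha-\phi_{\mu,\alpha}\le\mu\pi_\alpha/2.
\end{equation}
Replacing $\phi_\alpha$ by $\phi_{\mu,\alpha}$ in $F$ defines $F_\mu$. We write $E_\mu(z)\coloneqq F_\mu(z)-\min_ZF_\mu$.

\begin{definition}[Admissible weights]\label{def:adm}
The vector $\pi$ is admissible if
\[
\max_{\alpha\in\cA}\frac{x_\alpha^2}{\delta_\alpha(\mu)^2}\le\sum_{\alpha\in\cA}\pi_\alpha\frac{x_\alpha^2}{\delta_\alpha(\mu)^2}\qquad\text{for all }x\in X\text{ and }\mu>0.
\]
\end{definition}

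Admissibility implies $D\ge1$. The choice $\pi=(1,\dots,1)$ with $D=M$ is always admissible. Remark~\ref{rem:lewis} provides a second choice.

Given $\mu>0$ and $z\in Z$, we set $\hat a_\alpha(t)\coloneqq a_{\mu,\alpha}(|z_\alpha|\vee|t|)$ and define for $x\in\R^M$
\[
R(x)\coloneqq-\nabla F_\mu(z)\cdot x,\qquad
\|x\|^2\coloneqq\sum_{\alpha\in\cA}a_{\mu,\alpha}(z_\alpha)x_\alpha^2,\qquad
\Omega(x)\coloneqq\sum_{\alpha\in\cA}\hat a_\alpha(x_\alpha)x_\alpha^2.
\]
The notation suppresses the dependence on $\mu$ and $z$.

\subsection{The scheme}
The scheme consists of three routines and an outer loop.

\medskip
\noindent\textbf{dIRLS step at $(z,\mu)$.} Compute $d\in X$ with
\begin{equation}\label{eq:dirls}
\sum_{\alpha\in\cA}a_{\mu,\alpha}(z_\alpha)d_\alpha x_\alpha=R(x)\qquad\text{for all }x\in X.
\end{equation}
Return $\sigma_\mu(z)\coloneqq\big(a_{\mu,\alpha}(z_\alpha)(z_\alpha+d_\alpha)\big)_{\alpha\in\cA}$ and $\lambda_\mu(z)\coloneqq\|d\|$.

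\medskip
This is one step of the scheme in \cite{Sto26} for the integrands $\phi_{\mu,\alpha}$, started from $(\phi'_{\mu,\alpha}(z_\alpha))_{\alpha\in\cA}$. By \eqref{eq:dirls} we have $\sigma_\mu(z)\in\Sigma_f$ and $\lambda_\mu(z)=\max\{R(x)\colon x\in X,\ \|x\|=1\}$.

\medskip
\noindent\textbf{Descent$(z,\mu,G)$.} If $R$ vanishes on $X$, return $z$. Otherwise set $T\coloneqq\lceil20\vee(G/\mu)^\gamma\rceil$ and $x\coloneqq r\coloneqq c\coloneqq0\in\R^M$. Repeat the following until $T$ progress steps have occurred, but at most $60T$ times.
\begin{enumerate}
\item With $b_\alpha\coloneqq\hat a_\alpha(r_\alpha)+c_\alpha$ compute
\[
d\coloneqq\argmin\Big\{\sum_{\alpha\in\cA}b_\alpha\xi_\alpha^2\colon\xi\in X,\ R(\xi)=G/8\Big\}\qquad\text{and}\qquad y\coloneqq d/T.
\]
\item If $\Omega(y)\le G/T$, make a \emph{progress step}: add $y/p$ to $x$ and $|y_\alpha|/p$ to each $r_\alpha$.
\item Otherwise make a \emph{penalty step}: add to each $c_\alpha$ the number
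\[
\Delta_\alpha\coloneqq\frac{G\,\hat a_\alpha(y_\alpha)}{2T^3\,\Omega(y)}.
\]
\end{enumerate}
Return $z+x/(300p^2)$.

\medskip
The vector $d$ is a multiple of the solution $\tilde d\in X$ to $\sum_\alpha b_\alpha\tilde d_\alpha\xi_\alpha=R(\xi)$ for all $\xi\in X$. Hence each pass costs one solve.

\medskip
\noindent\textbf{Correct$(z,\mu,G)$.} While $G>\mu/(6p)$, do the following. Compute $z'\coloneqq\mathrm{Descent}(z,\mu,G)$. If $F_\mu(z')\le F_\mu(z)-G/(5000p^3)$, replace $z$ by $z'$, and otherwise replace $G$ by $G/2$. When the loop ends, return $z$.

\medskip
\noindent\textbf{Outer loop.} The input is a point $z^{\mathrm{in}}\in Z$ and a number $G_0>0$ with $F(z^{\mathrm{in}})-F(z^*)\le G_0$. With $\mu_j\coloneqq2^{-j}G_0/D$, compute $z^0\coloneqq\mathrm{Correct}(z^{\mathrm{in}},\mu_0,2G_0)$ and, for $j=1,2,\dots$,
\begin{equation}\label{eq:scheme}
z^{j}\coloneqq\mathrm{Correct}\big(z^{j-1},\mu_{j},\tfrac12\lambda_{\mu_{j}}(z^{j-1})^2\big)\qquad\text{and}\qquad\sigma^{j}\coloneqq\sigma_{\mu_{j}}(z^{j}).
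\end{equation}

\medskip
One can take $G_0=\gap(z^{\mathrm{in}},\sigma)$ with any $\sigma\in\Sigma_f$, or the initial energy if $f=0$. Each solve is accompanied by $O(M+N)$ scalar operations, counting evaluations of $\phi$, $\phi'$, and the inverse of $t\mapsto t\phi'(t)$.

\begin{theorem}[Convergence of the scheme]\label{thm:main}
Let $\phi$ satisfy \eqref{eq:growth} and let $\pi$ be admissible, for example $\pi=(1,\dots,1)$ with $D=M$. Then for every integer $L\ge1$ the pair $(z^L,\sigma^L)\in Z\times\Sigma_f$ satisfies
\[
\gap(z^L,\sigma^L)\le2^{-L}G_0,
\]
and the total number $n_L$ of solves needed to compute it is bounded by
\begin{equation}\label{eq:count}
n_L\lesssim\frac{p^4}{\gamma}\big(L+D^\gamma L^{1-\gamma}\big).
\end{equation}
In particular, there is a constant $c_p>0$, depending solely on $p$, with the following property. If $\kappa_n\coloneqq c_p\min\{1,n/D\}^{1/2-1/p}$ satisfies $n\kappa_n\ge1$, then the last pair $(z,\sigma)$ completed within $n$ solves satisfies
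\begin{equation}\label{eq:rate}
\gap(z,\sigma)\le2^{-n\kappa_n/2}G_0.
\end{equation}
\end{theorem}

Note that the gap refers to the unregularized problem.

\subsection{Convergence analysis}
We prepare the proof with five lemmas. The functions $a_{\mu,\alpha}$ and $\hat a_\alpha$ inherit \eqref{eq:growth}. Their monotonicity yields for all $x,y\in\R^M$ and $0\le s\le1$
\begin{equation}\label{eq:omega}
\Omega(sx)\le s^2\Omega(x)\qquad\text{and}\qquad\sum_{\alpha\in\cA}\hat a_\alpha(y_\alpha)x_\alpha^2\le\Omega(x)+\Omega(y).
\end{equation}
For $x\in X$, admissibility and \eqref{eq:delta} give $x_\alpha^2\le\delta_\alpha^2\|x\|^2/\mu$. Together with \eqref{eq:growth} this shows
\begin{equation}\label{eq:omeganorm}
\Omega(x)\le\big(1\vee\|x\|^2/\mu\big)^{(p-2)/2}\|x\|^2\qquad\text{for all }x\in X.
\end{equation}
The first lemma is a version of \cite[Lem.~2.5]{AKPS24} for N-functions.

\begin{lemma}[Taylor remainder]\label{lem:taylor}
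For all $\mu>0$, $z\in Z$, and $x\in\R^M$ we have
\[
\tfrac12\|x\|^2\vee2\Omega(x/4)\le F_\mu(z+x)-F_\mu(z)+R(x)\le\frac{\ee}{2p}\,\Omega(px).
\]
The bounds hold for each index $\alpha$ separately.
\end{lemma}
\begin{proof}
We fix $\alpha$ and omit it. The remainder equals
\[
\rho\coloneqq\phi_\mu(z+x)-\phi_\mu(z)-\phi_\mu'(z)x=x^2\int_0^1(1-s)\phi_\mu''(z+sx)\,\mathrm{d}s.
\]
The function $t\mapsto\phi_\mu(\sqrt t)$ has the non-decreasing derivative $a_\mu(\sqrt t)/2$ and is thus convex. This gives $\phi_\mu(z+x)-\phi_\mu(z)\ge a_\mu(z)(2zx+x^2)/2$, that is, $\rho\ge a_\mu(z)x^2/2$. If $|x|\le4|z|$, the bound $\rho\ge\hat a(x/4)x^2/8$ follows. If $|x|>4|z|$, it follows from $\phi_\mu''\ge a_\mu$ and $|z+sx|\ge|x|/4$ for $s\ge1/2$. Finally, $|z|+|x|\le(1+1/p)(|z|\vee p|x|)$ and \eqref{eq:growth} yield
\[
\rho\le\frac{p-1}{2}a_\mu(|z|+|x|)x^2\le\frac{\ee p}{2}\hat a(px)x^2.\qedhere
\]
\end{proof}

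\begin{lemma}[Error control]\label{lem:control}
For all $\mu>0$ and $z\in Z$ we have
\[
E_\mu(z)\le\tfrac12\lambda_\mu(z)^2\qquad\text{and}\qquad\gap(z,\sigma_\mu(z))\le\tfrac12\big(\lambda_\mu(z)^2+\mu D\big).
\]
Conversely, $E_\mu(z)\le\mu/(6p)$ implies $\lambda_\mu(z)^2\le\mu$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:taylor} gives $F_\mu(z)-F_\mu(z+x)\le\lambda_\mu(z)\|x\|-\|x\|^2/2$ for $x\in X$, which proves the first bound. Let $d$ solve \eqref{eq:dirls} and let $\sigma=\sigma_\mu(z)$. Omitting the index $\alpha$, we obtain from \eqref{eq:regerr} and Lemma~\ref{lem:taylor} for all $t\in\R$
\begin{align*}
\sigma t-\phi_\alpha(t)\le\sigma t-\phi_\mu(t)&\le\sigma z-\phi_\mu(z)+a_\mu(z)\big(d\,(t-z)-\tfrac12(t-z)^2\big)\\
&\le\sigma z-\phi_\alpha(z)+\tfrac12\mu\pi_\alpha+\tfrac12a_\mu(z)d^2.
\end{align*}
Taking the supremum over $t$ and summing over $\alpha$ proves the second bound.

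If $\lambda_\mu(z)^2>\mu$, there is an $x\in X$ with $\|x\|=\sqrt\mu/(\ee p)$ and $R(x)\ge\mu/(\ee p)$. By \eqref{eq:omeganorm} we have $\Omega(px)\le\mu/\ee^2$. Lemma~\ref{lem:taylor} then shows $E_\mu(z)\ge\mu/(2\ee p)>\mu/(6p)$.
\end{proof}

The next proof follows the energy boosting argument in \cite[Sec.~3]{JLS22}. For our purpose it is essential that the number of solves is governed by the ratio $G/\mu$ rather than by the dimension.

\begin{lemma}[Descent]\label{lem:descent}
If $E_\mu(z)>G/2$, then $z'=\mathrm{Descent}(z,\mu,G)$ satisfies
\[
F_\mu(z')\le F_\mu(z)-G/(5000p^3).
\]
\end{lemma}
\begin{proof}
Let $\cE\coloneqq\sum_\alpha b_\alpha d_\alpha^2$ denote the minimal value in a pass. It is non-decreasing along the passes, because the weights $b_\alpha$ are.

\textit{Step 1 (Comparison vector).}
Let $z+h$ minimize $F_\mu$ on $Z$. Lemma~\ref{lem:taylor} yields $R(h)\ge E_\mu(z)+2\Omega(h/4)$, so $s\coloneqq G/(2R(h))\in(0,1]$. By \eqref{eq:omega}, the vector $\bar x\coloneqq sh/4\in X$ satisfies
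\[
R(\bar x)=G/8\qquad\text{and}\qquad\Omega(\bar x)\le s^2R(h)/2\le G/4.
\]
In a penalty step we have $\Omega(y)>G/T$, and \eqref{eq:omega} gives
\[
\sum_{\alpha\in\cA}\Delta_\alpha\bar x_\alpha^2\le\frac{G}{2T^3}\Big(1+\frac T4\Big)\le\frac{G}{4T^2}.
\]
Since there are at most $60T\le3T^2$ passes, we always have $\sum_\alpha c_\alpha\bar x_\alpha^2\le3G/4$. Using \eqref{eq:omega} once more, we obtain in every pass
\begin{equation}\label{eq:Eupper}
\cE\le\sum_{\alpha\in\cA}b_\alpha\bar x_\alpha^2\le\Omega(r)+G.
\end{equation}

\textit{Step 2 (Progress steps).}
The function $\omega(t)\coloneqq\hat a_\alpha(t)t^2$ satisfies for all $s,t\ge0$
\[
\omega(s+t/p)\le\omega(s)+2\hat a_\alpha(s)st+3\omega(t).
\]
Indeed, \eqref{eq:growth} bounds the left-hand side by $\ee^{t/s}\omega(s)\le(1+2t/s)\omega(s)$ if $t<s$, and by $\ee\,\omega(t)$ if $t\ge s$. We apply this with $s=r_\alpha$ and $t=|d_\alpha|/T$ and use $2r_\alpha|d_\alpha|\le r_\alpha^2+d_\alpha^2$. Together with \eqref{eq:Eupper}, this shows that a progress step increases $\Omega(r)$ by at most
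\[
\big(\Omega(r)+\cE+3G\big)/T\le2\big(\Omega(r)+2G\big)/T.
\]
There are at most $T$ progress steps, so $\Omega(r)+2G\le2\ee^2G$ throughout. Hence
\begin{equation}\label{eq:bounds}
\Omega(r)\le13G\qquad\text{and}\qquad\cE\le14G.
\end{equation}

\textit{Step 3 (Penalty steps).}
Let $\xi\in X$ with $\|\xi\|^2=G/T^3$. The choice of $T$ gives $\|\xi\|^2/\mu\le T^{1/\gamma-3}=T^{4/(p-2)}$, and \eqref{eq:omeganorm} yields $\Omega(\xi)\le G/T$. In a penalty step we thus have $\Omega(\xi)\le\Omega(y)$, and \eqref{eq:omega} shows $\sum_\alpha\Delta_\alpha\xi_\alpha^2\le G/T^3$. By homogeneity,
\[
\sum_{\alpha\in\cA}\Delta_\alpha\xi_\alpha^2\le\|\xi\|^2\le\sum_{\alpha\in\cA}b_\alpha\xi_\alpha^2\qquad\text{for all }\xi\in X.
\]
Every competitor in the next pass has the form $d+\xi$ with $\xi\in X$ and $R(\xi)=0$. The minimality of $d$ gives $\sum_\alpha b_\alpha d_\alpha\xi_\alpha=0$. Consequently,
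\begin{align*}
\sum_{\alpha\in\cA}(b_\alpha+\Delta_\alpha)(d_\alpha+\xi_\alpha)^2
&\ge\cE+\sum_{\alpha\in\cA}\Delta_\alpha\big(\xi_\alpha^2+(d_\alpha+\xi_\alpha)^2\big)\\
&\ge\cE+\frac12\sum_{\alpha\in\cA}\Delta_\alpha d_\alpha^2=\cE+\frac{G}{4T}.
\end{align*}

\textit{Step 4 (Conclusion).}
If fewer than $T$ progress steps occurred, at least $59T$ penalty steps would precede the last pass. Step~3 would then give $\cE\ge59G/4$, contradicting \eqref{eq:bounds}. So there are $T$ progress steps and the final vector $x$ satisfies $R(x)=G/(8p)$. Moreover, $|x_\alpha|\le r_\alpha$ implies $\Omega(x)\le13G$. Lemma~\ref{lem:taylor} and \eqref{eq:omega} yield
\[
F_\mu(z)-F_\mu(z')\ge\frac{G}{2400p^3}-\frac{\ee}{2p}\,\frac{13G}{(300p)^2}\ge\frac{G}{5000p^3}.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of a correction]\label{lem:correct}
If $E_\mu(z)\le G$, then the output $\tilde z$ of $\mathrm{Correct}(z,\mu,G)$ satisfies $\lambda_\mu(\tilde z)^2\le\mu$. The number of solves is
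\[
\lesssim p^3\big(\log p+\gamma^{-1}(G/\mu)^\gamma\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:descent}, the routine halves $G$ only if $E_\mu(z)\le G/2$. It therefore preserves the inequality $E_\mu(z)\le G$, and each value of $G$ is used in at most $5000p^3+1$ calls of Descent. On termination we have $E_\mu(\tilde z)\le\mu/(6p)$, so Lemma~\ref{lem:control} proves the first claim.

Let $m$ be the initial value of $G/\mu$. We may assume $6pm>1$, since otherwise no solve is made. After $k$ halvings, a call needs at most $60(21+2^{-k\gamma}m^\gamma)$ solves, and calls occur only for $k\le\log_2(6pm)$. Summing over $k$ and using $\sum_{k\ge0}2^{-k\gamma}\le2/\gamma$ and $\log m\le m^\gamma/\gamma$ proves the second claim.
\end{proof}

We now turn to the amortization. With the exact minimizer $z^*$ we set
\[
t_\alpha(\mu)\coloneqq\frac{|z^*_\alpha|}{\delta_\alpha(\mu)}\qquad\text{and}\qquad\nu(\mu)\coloneqq\sum_{\alpha\colon t_\alpha(\mu)\le2}\pi_\alpha\,t_\alpha(\mu)^2.
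\]
The number $\nu(\mu)$ is a weighted count of the components of $z^*$ that are close to their cut-offs. It enters only the analysis.

\begin{lemma}[Error caused by halving the level]\label{lem:halving}
If $z\in Z$ satisfies $\lambda_\mu(z)^2\le\mu$, then
\begin{equation}\label{eq:halving}
\lambda_{\mu/2}(z)^2\le76\,\mu\,\big(1+\nu(\mu)\big).
\end{equation}
Moreover, we have
\begin{equation}\label{eq:sum}
\sum_{j=0}^\infty\nu(\mu_j)\le4pD.
\end{equation}
\end{lemma}
\begin{proof}
In Steps 1--3, the norm $\|\cdot\|$ and the quantities $\delta_\alpha$, $t_\alpha$, and $\nu$ refer to $\mu$ and $z$. Note that $a_{\mu,\alpha}(0)|z_\alpha^*|^2=\mu\pi_\alpha t_\alpha^2$ by \eqref{eq:delta}.

\textit{Step 1 (Distance to the minimizer).}
Let $h\coloneqq z-z^*\in X$. Lemma~\ref{lem:taylor} with $x=-h$ and the convexity of $F_\mu$ give
\[
\tfrac12\|h\|^2\le F_\mu(z^*)-F_\mu(z)+\nabla F_\mu(z)\cdot h\le\nabla F_\mu(z)\cdot h-\nabla F_\mu(z^*)\cdot h.
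\]
The first term on the right is at most $\sqrt\mu\,\|h\|$. For the second term we use $\nabla F(z^*)\cdot h=0$. The gradients of $F$ and $F_\mu$ at $z^*$ differ only in components with $t_\alpha<1$, and there by at most $a_{\mu,\alpha}(0)|z_\alpha^*|$. The Cauchy--Schwarz inequality yields $|\nabla F_\mu(z^*)\cdot h|\le\sqrt{\mu\nu}\,\|h\|$. Altogether, $\|h\|^2\le8\mu(1+\nu)$.

\textit{Step 2 (Components below the cut-off).}
Let $|z_\alpha|<\delta_\alpha$. If $t_\alpha>2$, then $|z_\alpha|\le|h_\alpha|$. If $t_\alpha\le2$, we use $z_\alpha^2\le2h_\alpha^2+2|z_\alpha^*|^2$. This leads to
\[
Q\coloneqq\sum_{\alpha\colon|z_\alpha|<\delta_\alpha}a_{\mu,\alpha}(0)z_\alpha^2\le2\|h\|^2+2\mu\nu\le18\mu(1+\nu).
\]

\textit{Step 3 (New residual).}
Since $a_{\mu,\alpha}(0)=\mu\pi_\alpha/\delta_\alpha(\mu)^2$ and $\delta_\alpha(\mu/2)\le\delta_\alpha(\mu)$, we have
\[
\tfrac12a_{\mu,\alpha}\le a_{\mu/2,\alpha}\le a_{\mu,\alpha}.
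\]
The two coefficients agree at $z_\alpha$ if $|z_\alpha|\ge\delta_\alpha$. Hence
\[
|\nabla F_{\mu/2}(z)\cdot x|\le\big(\sqrt\mu+\sqrt Q\big)\|x\|\qquad\text{for all }x\in X.
\]
The norm at level $\mu/2$ is at least $\|x\|/\sqrt2$. This shows $\lambda_{\mu/2}(z)^2\le4\mu+4Q$ and proves \eqref{eq:halving}.

\textit{Step 4 (Summation).}
By \eqref{eq:growth} and \eqref{eq:delta} we have $2\le(\delta_\alpha(\mu_j)/\delta_\alpha(\mu_{j+1}))^p$, so $t_\alpha(\mu_{j+1})\ge2^{1/p}t_\alpha(\mu_j)$. For each $\alpha$, the sum of $t_\alpha(\mu_j)^2$ over all $j$ with $t_\alpha(\mu_j)\le2$ is therefore at most $4/(1-2^{-2/p})\le4p$. Multiplying by $\pi_\alpha$ and summing over $\alpha$ proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:regerr} we have $E_{\mu_0}(z^{\mathrm{in}})\le G_0+\mu_0D/2\le2G_0$. Thus Lemma~\ref{lem:correct} applies to the first call of Correct, and by Lemma~\ref{lem:control} it applies to all calls in \eqref{eq:scheme}. We obtain $\lambda_{\mu_j}(z^j)^2\le\mu_j$ for all $j\ge0$. Lemma~\ref{lem:control} and $D\ge1$ then give
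\[
\gap(z^L,\sigma^L)\le\mu_LD=2^{-L}G_0.
\]

The first call of Correct starts with $G/\mu=2D$. By \eqref{eq:halving}, the call that computes $z^{j+1}$ starts with $G/\mu\le76(1+\nu(\mu_j))$. Each level requires two additional dIRLS steps. Lemma~\ref{lem:correct} and the subadditivity of $t\mapsto t^\gamma$ yield
\begin{equation}\label{eq:instance}
n_L\lesssim\frac{p^3}{\gamma}\Big(L\log p+D^\gamma+\sum_{j=0}^{L-1}\nu(\mu_j)^\gamma\Big).
\end{equation}
By H\"older's inequality and \eqref{eq:sum}, the sum is at most $(4pD)^\gamma L^{1-\gamma}$. This proves \eqref{eq:count}.

Finally, let $L\coloneqq\lfloor n\kappa_n\rfloor\ge n\kappa_n/2$. Since $(1/2-1/p)(1-\gamma)=\gamma$, we have $L+D^\gamma L^{1-\gamma}\le(c_p+c_p^{1-\gamma})n$. For sufficiently small $c_p$ this gives $n_L\le n$ and hence \eqref{eq:rate}.
\end{proof}

\begin{remark}[Dependence on the number of unknowns]\label{rem:lewis}
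Let $\phi(t)=t^p/p$ and discard all indices on which $X$ vanishes. We have $\delta_\alpha=(\mu\pi_\alpha/w_\alpha)^{1/p}$, so Definition~\ref{def:adm} reads
\[
y_\alpha^2\le\pi_\alpha^{2/p}\sum_{\beta\in\cA}\pi_\beta^{1-2/p}y_\beta^2\qquad\text{for all }\alpha\in\cA\text{ and }y\in\operatorname{diag}(w)^{1/p}X.
\]
This is the defining inequality of $\ell^p$ Lewis weight overestimates \cite[Def.~2.4]{JLS22}. By \cite[Lem.~2.5]{JLS22}, a randomized algorithm computes such weights with $D\le2\dim V_0$, with high probability, in the time of $(\log M)^{O(1)}$ solves. After this preprocessing, the scheme needs $O_p(L+N^\gamma L^{1-\gamma})$ solves.
\end{remark}

\begin{remark}[Solutions with few scales]
Suppose that the nonzero numbers $\eta_\alpha\coloneqq z_\alpha^*\phi_\alpha'(z_\alpha^*)/\pi_\alpha$ lie in $S\ge1$ intervals of the form $[\eta,2\eta)$. By \eqref{eq:growth}, the contribution of $\alpha$ to $\nu(\mu)$ is at most $4\pi_\alpha(\eta_\alpha/\mu)^{2/p}$, and it vanishes if $\eta_\alpha>2^p\mu$. By subadditivity and a geometric series, an interval whose indices have total weight $D'$ contributes at most $(32D')^\gamma p/\gamma$ to the sum in \eqref{eq:instance}. H\"older's inequality gives $n_L=O_p(L+D^\gamma S^{1-\gamma})$. In this case size and accuracy enter additively.
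\end{remark}

\begin{remark}[Bounded coefficients]
If $0<c_\phi\le a\le C_\phi<\infty$ as in \cite{Sto26}, one can also run Correct without regularization and with $T=\lceil20\vee(C_\phi/c_\phi)^{1/2}\rceil$. In Step~3 of the proof of Lemma~\ref{lem:descent}, the bound $\Omega(\xi)\le(C_\phi/c_\phi)\|\xi\|^2$ then replaces \eqref{eq:omeganorm}. Halving the primal error bound $G$ a total of $L$ times thus takes $O_p((C_\phi/c_\phi)^{1/2}L)$ solves, independently of $M$. This is the order known from Nesterov's accelerated gradient method.
\end{remark}

\section{Optimality}\label{sec:lower}
We conclude by showing that the term $M^\gamma L^{1-\gamma}$ is necessary already for $\ell^p$ regression. Let $\phi(t)=t^p/p$, let $B$ be the identity on $\R^M$, and let $w_\alpha=1$, $f=\sigma^\circ=0$, and $g=(1,0,\dots,0)$. The task is to minimize $F(z)=\|z\|_{\ell^p}^p/p$ on $g+X$. The solve \eqref{eq:solve} returns the orthogonal projection of $y$ onto $X$ with respect to $\langle u,v\rangle_b\coloneqq\sum_\alpha b_\alpha u_\alpha v_\alpha$.

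\begin{definition}[Least-squares method]
A least-squares method is a deterministic algorithm that obtains information on the subspace $X$ only through solves with adaptively chosen $(b,y)$, and that returns a point of $g+X$ for every $X$. All other computations are free. The method is zero-respecting if each $y$ vanishes at all indices at which $g$ and all earlier answers vanish.
\end{definition}

Our scheme with $\pi=(1,\dots,1)$, $z^{\mathrm{in}}=g$, and $G_0=F(g)$ is a zero-respecting least-squares method, since each of its solves uses $y_\alpha=-\phi'_{\mu,\alpha}(z_\alpha)/b_\alpha$ with $z-g$ in the span of the earlier answers. The term zero-respecting is borrowed from \cite{CDHS20}. The proof below constructs a resisting oracle in the sense of \cite{NY83}. A lower bound of related type for a different oracle, which minimizes over balls, is given in \cite{CJJ20}.

\begin{theorem}[Lower bound]\label{thm:lower}
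Let $p>2$, $n\ge1$, and $M\ge4\cdot16^{2p/(p-2)}\,n$. Consider a least-squares method that makes at most $n$ solves. Suppose that $8n^2\le M$ or that the method is zero-respecting. Then there is a subspace $X$ for which the output $z$ satisfies
\[
F(z)-F(z^*)\ge2^{-2-32\,n\,(n/M)^{1/2-1/p}}F(g).
\]
\end{theorem}
\begin{proof}
We may assume that the method makes exactly $n$ solves. The integer $K\coloneqq\lfloor(M-1)/(2n)\rfloor$ satisfies $K\ge M/(4n)$ and hence $K^{1/2-1/p}\ge16$. For the $j$-th query $(b^j,y^j)$ with answer $d^j$, we set $\tau^j_\alpha\coloneqq b_\alpha^j(y_\alpha^j-d_\alpha^j)$. The answer is correct for a subspace $X$ if and only if $d^j\in X$ and $\tau^j\perp X$, where $\perp$ refers to the Euclidean inner product.

\textit{Step 1 (Invariant).}
After $k$ queries we maintain an index set $I_k\ni1$ with $1+2Kk$ elements, a subspace $U_k$, and a vector $x^k$. Both $U_k$ and $x^k$ are supported in $I_k$. With $s^k\coloneqq\nabla F(g+x^k)$, they satisfy
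\begin{gather}
d^j\in U_k\quad\text{and}\quad\tau^j\perp U_k+\spn\{x^k\}\qquad\text{for all }j\le k,\label{eq:inv1}\\
s^k\perp U_k\quad\text{and}\quad\varepsilon_k\coloneqq-s^k\cdot x^k>0.\label{eq:inv2}
\end{gather}
We start with $I_0=\{1\}$, $U_0=\{0\}$, and $x^0=-g/p$. This gives
\[
\varepsilon_0=\frac1p\Big(1-\frac1p\Big)^{p-1}\ge\frac{F(g)}4.
\]

\textit{Step 2 (A flat and a concentrated direction).}
Let $k<n$ and let $(b,y)$ be the next query. We choose $2K$ indices outside $I_k$ and split them into sets $I_-$ and $I_+$ of size $K$ with $\max_{I_-}b\le\min_{I_+}b$. Let $Y_\pm$ be the space of all vectors $h$ supported in $I_\pm$ with
\[
\tau^1\cdot h=\dots=\tau^k\cdot h=0\qquad\text{and}\qquad\langle y,h\rangle_b=0.
\]
We have $\dim Y_\pm\ge K/2$. Indeed, if $8n^2\le M$, there are at most $n\le K/2$ constraints. If the method is zero-respecting, then $y$ and $\tau^1,\dots,\tau^k$ are supported in $I_k$, so the constraints are void.

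A vertex $h$ of the polytope $Y_+\cap[-1,1]^M$ has at least $\dim Y_+$ entries of modulus one. It thus satisfies $\|h\|_{\ell^2}^2\ge\|h\|_{\ell^p}^p\ge K/2$. The Euclidean projection $P$ onto $Y_-$ has trace at least $K/2$, so $P_{\alpha\alpha}\ge1/2$ for some $\alpha\in I_-$. The corresponding column $h$ of $P$ satisfies $\|h\|_{\ell^2}^2=P_{\alpha\alpha}$ and $\|h\|_{\ell^p}\ge P_{\alpha\alpha}$. Normalizing these two vectors yields $h_\pm\in Y_\pm$ with
\[
\|h_\pm\|_{\ell^p}=1,\qquad\|h_+\|_{\ell^2}^2\ge(K/2)^{1-2/p},\qquad\|h_-\|_{\ell^2}^2\le2.
\]
We define $\theta>1$ by
\begin{equation}\label{eq:theta}
\theta(\theta-1)\langle h_-,h_-\rangle_b=\tfrac14\langle h_+,h_+\rangle_b.
\end{equation}
The ordering of the weights gives $\theta^2\ge\|h_+\|_{\ell^2}^2/(4\|h_-\|_{\ell^2}^2)$, and so $\theta\ge K^{1/2-1/p}/4\ge4$.

\textit{Step 3 (The answer).}
With $t\coloneqq(\varepsilon_k/(\theta+1/2))^{1/p}$ and $I_{k+1}\coloneqq I_k\cup I_-\cup I_+$, we set
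\begin{gather*}
v\coloneqq x^k+t\big(\theta h_-+\tfrac12h_+\big),\qquad U_{k+1}\coloneqq U_k+\spn\{v\},\\
x^{k+1}\coloneqq x^k+t(h_-+h_+).
\end{gather*}
The answer $d^{k+1}$ is the $b$-orthogonal projection of $y$ onto $U_{k+1}$.

We verify \eqref{eq:inv1}. The vectors $\tau^1,\dots,\tau^k$ are orthogonal to $U_k$, $x^k$, and $h_\pm$, and hence to $U_{k+1}$ and $x^{k+1}$. By construction we have $\tau^{k+1}\perp U_{k+1}$. The difference
\[
x^{k+1}-v=t\big((1-\theta)h_-+\tfrac12h_+\big)
\]
is $b$-orthogonal to $y$ by Step~2, to $U_k$ because the supports are disjoint, and to $v$ by \eqref{eq:theta}. It is thus $b$-orthogonal to $y-d^{k+1}$, which proves $\tau^{k+1}\perp x^{k+1}$.

We verify \eqref{eq:inv2}. Since the supports are disjoint, we have
\[
s^{k+1}=s^k+t^{p-1}\big(\nabla F(h_-)+\nabla F(h_+)\big)\qquad\text{with }\nabla F(h_\pm)\cdot h_\pm=1.
\]
This gives $s^{k+1}\perp U_k$ and $s^{k+1}\cdot v=-\varepsilon_k+t^p(\theta+1/2)=0$. Moreover, $1-s\ge4^{-s}$ for $0\le s\le1/2$ yields
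\[
\varepsilon_{k+1}=\varepsilon_k-2t^p\ge\big(1-8K^{1/p-1/2}\big)\varepsilon_k\ge2^{-32(n/M)^{1/2-1/p}}\varepsilon_k.
\]

\textit{Step 4 (Conclusion).}
By \eqref{eq:inv1}, all $n$ answers are correct for both subspaces $U_n$ and $X\coloneqq U_n+\spn\{x^n\}$. The method returns the same point $z$ in both cases, so $z\in g+U_n$. For the subspace $X$, convexity and \eqref{eq:inv2} show
\[
F(z)-F(z^*)\ge F(z)-F(g+x^n)\ge s^n\cdot(z-g-x^n)=\varepsilon_n.
\]
The bounds for $\varepsilon_0$ and $\varepsilon_{k+1}/\varepsilon_k$ complete the proof.
\end{proof}

\begin{corollary}[Optimal complexity]\label{cor:opt}
For each $p>2$ there is a constant $c_p>0$ with the following property. For all integers $L$ with $3\le L\le c_pM^{(p+2)/(4p)}$, the least number of solves with which a least-squares method can guarantee $F(z)-F(z^*)\le2^{-L}F(g)$ equals
\[
M^{\frac{p-2}{3p-2}}\,L^{\frac{2p}{3p-2}}
\]
up to factors depending solely on $p$. Among zero-respecting methods, the same holds for $3\le L\le c_pM$.
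\end{corollary}
\begin{proof}
Since $L\le M$, the upper bound follows from Theorem~\ref{thm:main} with $D=M$. For the lower bound, let $n$ be the largest integer with $n<M^\gamma((L-2)/32)^{1-\gamma}$. If $c_p$ is sufficiently small, then $n\ge1$ and the assumptions of Theorem~\ref{thm:lower} hold, where we use $(1/2-\gamma)/(1-\gamma)=(p+2)/(4p)$. The choice of $n$ gives $2+32n(n/M)^{1/2-1/p}<L$. Hence $n$ solves do not suffice.
\end{proof}

The lower bound does not cover randomized methods or methods with direct access to the matrix, such as the preprocessing in Remark~\ref{rem:lewis}. We also leave open whether it extends to all deterministic least-squares methods in the full range $L\le c_pM$.

\begin{thebibliography}{CKMST11}
\bibitem[AKPS24]{AKPS24} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Fast algorithms for $\ell_p$-regression. \emph{J. ACM} 71.5 (2024), Art.~34. arXiv:2211.03963.
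\bibitem[BDS23]{BDS23} A.~Kh.~Balci, L.~Diening, and J.~Storn. Relaxed Ka\v{c}anov scheme for the $p$-Laplacian with large exponent. \emph{SIAM J. Numer. Anal.} 61 (2023). arXiv:2210.06402.
\bibitem[BCLL18]{BCLL18} S.~Bubeck, M.~B.~Cohen, Y.~T.~Lee, and Y.~Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. \emph{STOC} 2018. arXiv:1711.01328.
\bibitem[CDHS20]{CDHS20} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020).
\bibitem[CJJ+20]{CJJ20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS} 2020.
\bibitem[CKMST11]{CKMST11} P.~Christiano, J.~A.~Kelner, A.~Madry, D.~A.~Spielman, and S.-H.~Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC} 2011.
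\bibitem[DFTW20]{DFTW20} L.~Diening, M.~Fornasier, R.~Tomasi, and M.~Wank. A relaxed Ka\v{c}anov iteration for the $p$-Poisson problem. \emph{Numer. Math.} 145 (2020).
\bibitem[ENV25]{ENV25} A.~Ene, T.~D.~Nguyen, and A.~Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. 2025. arXiv:2510.01729.
\bibitem[FCL22]{FCL22} M.~Flores, J.~Calder, and G.~Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. \emph{Appl. Comput. Harmon. Anal.} 60 (2022).
\bibitem[HS21]{HS21} P.~Heid and E.~S\"uli. On the convergence rate of the Ka\v{c}anov scheme for shear-thinning fluids. 2021. arXiv:2101.01398.
\bibitem[JLS22]{JLS22} A.~Jambulapati, Y.~P.~Liu, and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. \emph{STOC} 2022. arXiv:2111.01848.
\bibitem[MP26]{MP26} N.~S.~Manoj and K.~K.~Patel. Distributionally robust linear regression with block Lewis weights. 2026. arXiv:2607.00252.
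\bibitem[NY83]{NY83} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Sto26]{Sto26} J.~Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. 2026. arXiv:2603.26061.
\end{thebibliography}

\end{document}
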